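\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\err}{err}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\nr}[1]{\|#1\|}

\begin{document}
\title[A three-fifths law]{A three-fifths law for augmented extrapolation of the power method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the speed of the augmented extrapolation of Nigam and Pollock, a variant of the power method with a tuning parameter $\eta>1$, on slowly converging positive semi-definite problems. After an initial phase, and while the relative residual $\rho$ of the power method decays slowly enough, the method follows the power iterates, and one step does the work of about $((\eta^2-1)\rho^2/2)^{-1/5}$ power steps. The estimate is independent of the dimension. For fixed $\eta$, a cluster of fixed shape and width $\eps$ is resolved to moderate tolerances in a number of steps asymptotic to an explicit multiple of $\eps^{-3/5}$. For two eigencomponents, a two-term formula also covers much smaller tolerances. At a power-law spectral edge the eigenvalue error is asymptotic to an explicit multiple of $k^{-5/3}$, provided $\eta$ is large or enough power steps are run first.
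\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The power method is cheap, but it is slow when the top of the spectrum is crowded: resolving a cluster of relative width $\eps$ takes on the order of $1/\eps$ steps. Nigam and Pollock \cite{NP} proposed two one-step extrapolations for this situation. Their \emph{simple} method takes its parameter from the ratio of two consecutive residual norms. They show that it converges like $r^{k^2/2}$ when the initial vector has two eigencomponents with eigenvalue ratio $r\in(1/2,1)$. Their \emph{augmented} method inserts into this ratio a scalar $p_k$, weighted by a parameter $\eta$. It is the faster of the two in most of their tests. It is presented as a way to stabilize the early iterations, and its analysis is limited to the first extrapolated step.

This paper asks what the scalar $p_k$ does to the iteration, and how the number of iterations depends on $\eta$ and on the spectrum. The answer is that $p_k$ measures kinetic energy and produces a drag of degree five in the speed. Put
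\[
\kappa=(\eta^2-1)/2 .
\]
On slowly converging problems the iteration settles at a terminal speed of $(\kappa\rho^2)^{-1/5}$ power steps per step, where $\rho$ is the current relative residual. This is theorem \ref{thm:main}. It has the following consequences for a positive semi-definite $A$ with $\nr A=1$.

\begin{itemize}
\item Let a cluster have fixed shape and width $\eps$, and let the rest of the spectrum be separated from it and damped by a few power steps. For fixed $\eta$ and $\eps^{5/4-\gamma}\le\tol\ll\eps$, with any $\gamma>0$, the number of iterations is asymptotic to $C\kappa^{1/5}\eps^{-3/5}$. The constant $C$ is explicit and does not depend on $\tol$ (corollary \ref{cor:cluster}).
\item In the two-component setting of \cite{NP}, the superlinear phase adds $\sqrt{2\eps^{-1}\log(\eps/\tol)}$ iterations, for $1\ll\log(\eps/\tol)\ll1/\eps$ (theorem \ref{thm:pair}). At polynomially small tolerances this is a vanishing fraction of the run.
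\item At a power-law spectral edge, with $\eta$ large or after enough power steps, the eigenvalue error is asymptotic to an explicit multiple of $k^{-5/3}$ (corollary \ref{cor:edge}).
\item For every such matrix, with $\eta$ chosen from $\tol$ and with preliminary power steps, the stopping test is met after $O(\tol^{-2/3-\gamma})$ products in total, plus a term polylogarithmic in the initial overlap with the dominant eigenspace (corollary \ref{cor:all}).
\end{itemize}

The extrapolated step has the form of Nesterov's method \cite{Nes}, for which gradient-ratio parameters were proposed in \cite{MYD}. Related extrapolations have been applied to Arnoldi and inverse-free Krylov iterations \cite{PS,BP}. Heavy-ball power iterations are studied with a fixed parameter in \cite{DHMRX} and with a dynamic one in \cite{APZ,BMP}. These methods do not use $p_k$, and I know of no earlier rate for the augmented method. For comparison, the gap-free eigenvalue errors of the power and Lanczos methods from a random start are of order $k^{-1}$ and $k^{-2}$, up to logarithms of the dimension \cite{KW}. The results here place the augmented method between the two; they do not improve on Lanczos.

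Damping and time scaling by feedback have been studied for convex gradient dynamics in \cite{ABC,ABN}. The limiting motion found below is a rescaled gradient flow in the sense of \cite{WWJ}. Here this structure is not imposed, and must be extracted from the discrete normalized iteration.

The algorithm is recalled in subsection \ref{subsec:alg}. Section \ref{sec:ideal} defines the effective number of power steps and motivates the exponent. The main result is proved in section \ref{sec:analysis}. It is applied to clusters in section \ref{sec:cluster}, and to problems without a separated cluster in section \ref{sec:edge}.

\subsection{The extrapolation algorithm}\label{subsec:alg}
Throughout, $A$ is a self-adjoint operator on a real Hilbert space, for instance a symmetric matrix. The iterates do not change when $A$ is multiplied by a positive number, so we assume $0\le A\le I$. Arithmetic is exact. The following is \cite[Algorithm 3]{NP}, with $\beta_k$ and $y_k$ standing for the $-\gamma_k$ and $x_k^\gamma$ used there.

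\begin{algorithm}[Augmented extrapolation]\label{alg:aug}
Choose $u_0$ and $\eta>1$. Set $x_{-1}=x_0=u_0/\nr{u_0}$ and $\beta_0=\beta_1=0$. For $k=0,1,\dots$, compute
\begin{align*}
\beta_k&=\Big(\frac{\nr{d_k}^2+p_k^2}{\nr{d_{k-1}}^2+\eta^2p_{k-1}^2}\Big)^{1/2}\ \ (k\ge2),&
y_k&=x_k+\beta_k(x_k-x_{k-1}),\\
h_{k+1}&=\nr{Ay_k},& x_{k+1}&=Ay_k/h_{k+1},\\
\lambda_k&=(Ay_k,y_k)/(y_k,y_k),& d_{k+1}&=Ay_k-\lambda_ky_k,\\
p_{k+1}&=(Ax_{k+1},x_{k+1})-h_{k+1}.
\end{align*}
\end{algorithm}

We let the iteration run on, and write $N$ for the first $k\ge2$ with $\nr{d_k}<\tol$.

\begin{remark}[On $p_k$]\label{rem:p}
Put $w_k=x_k-x_{k-1}$. The $x_k$ are unit vectors, so
\begin{equation}\label{eq:Q}
\nr{y_{k-1}}^2=1+2Q_k,\qquad Q_k=\tfrac12\beta_{k-1}(1+\beta_{k-1})\nr{w_{k-1}}^2 .
\end{equation}
The norm $h_k$ contains this excess length and the Rayleigh quotient does not. We will see that $p_k\approx-Q_k$.

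With $\pi_k=|p_k|/\nr{d_k}$, the parameter factors exactly as
\begin{equation}\label{eq:beta}
\beta_k=\frac{\nr{d_k}}{\nr{d_{k-1}}}\,\frac{\chi_k}{\chi_{k-1}}\,\omega_{k-1},\qquad
\chi_k=(1+\pi_k^2)^{1/2},\quad
\omega_k=\Big(1+\frac{2\kappa\pi_k^2}{\chi_k^2}\Big)^{-1/2}.
\end{equation}
The first two factors telescope in a product over $k$. The last is the drag.
\end{remark}

\section{Motivation: the effective number of power steps}\label{sec:ideal}
Write the initial vector as
\[
u_0=A^\ell u+u',\qquad \nr u=1,\quad \ell\ge0 .
\]
The basic case is $u'=0$, with $\ell$ the number of preliminary power steps. The term $u'$ will absorb components that are already negligible. For real $s\ge0$, the power iterate, its eigenvalue error and its residual are
\[
X(s)=\frac{A^su}{\nr{A^su}},\qquad E(s)=\err(X(s)),\qquad \rho(s)=\res(X(s)),
\]
where $\err(z)=1-(Az,z)$ and $\res(z)=\nr{Az-(Az,z)z}$ for a unit vector $z$.

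Define $\xi_{-1}=\xi_0=1/\nr{u_0}$ and $h_{k+1}\xi_{k+1}=(1+\beta_k)\xi_k-\beta_k\xi_{k-1}$. As long as these numbers are positive, set
\begin{equation}\label{eq:b}
b_k=\frac{\beta_k\xi_{k-1}}{h_{k+1}\xi_{k+1}}=\frac{\beta_k}{1+(1+\beta_k)(\xi_k/\xi_{k-1}-1)} .
\end{equation}
Then $x_k=\xi_kP_k(A)u_0$, where $P_{-1}=P_0=1$ and
\begin{equation}\label{eq:P}
P_{k+1}(t)=t\big[(1+b_k)P_k(t)-b_kP_{k-1}(t)\big].
\end{equation}
Also $y_k$ is a positive multiple of the bracket in \eqref{eq:P}, evaluated at $A$ and applied to $u_0$.

Since $P_k(1)=1$, the function $t^\ell P_k(t)$ agrees with $t^{s_k}$ to first order at $t=1$, where $s_k=\ell+P_k'(1)$. We call $s_k$ the \emph{effective time} and $\sigma_k=s_k-s_{k-1}$ the \emph{speed}. Differentiating \eqref{eq:P} gives
\begin{equation}\label{eq:sigma}
\sigma_0=0,\qquad \sigma_{k+1}=1+b_k\sigma_k .
\end{equation}

The rest of this section is heuristic. Suppose that $x_k\approx X(s_k)$ and that the speed is large. Then $\nr{w_k}\approx\sigma_k\rho$ and $\nr{d_k}\approx\rho$, so remark \ref{rem:p} gives $\pi_k\approx\sigma_k^2\rho$. If the residual varies slowly, then $b_k\approx\beta_k\approx1-\kappa\pi_k^2$, and \eqref{eq:sigma} becomes
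\[
\sigma_{k+1}\approx\sigma_k+1-\kappa\rho^2\sigma_k^5 .
\]
Without the last term, $s_k$ would grow like the triangular numbers, which are the exponents found in \cite{NP} for the simple method. With it, the speed saturates at
\begin{equation}\label{eq:V}
V(s)=\big(\kappa\rho(s)^2\big)^{-1/5}.
\end{equation}
The speed grows by at most about one per step, so it can reach $V(s)$ only if $V(s)\lesssim\sqrt s$. The next section proves the law under a slightly stronger form of this condition.

\section{Analysis of augmented extrapolation}\label{sec:analysis}
Fix $0<\alpha\le1/20$. In this section the constants in $O(\cdot)$, and the meaning of ``large'', depend only on $\alpha$.

\subsection{Preliminary estimates}
For $0<t\le1$ put $\zeta=1/t-1$. The first lemma controls the polynomials near $t=1$.

\begin{lemma}\label{lem:poly}
Suppose $b_j\ge0$ for $j<k$ and $\sigma_j\le\Sigma$ for $j\le k$. If $16\Sigma^2\zeta\le1$ and $1\le j\le k$, then $P_j(t)>0$, and $g_j(\zeta)=P_{j-1}(t)/P_j(t)-1$ satisfies
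\begin{gather}
g_j(0)=0,\qquad \sigma_j\le g_j'(\zeta)\le\sigma_j(1+16\Sigma^2\zeta),\label{eq:g}\\
t^\ell P_j(t)\le t^{s_j/2},\qquad t^\ell P_j(t)=t^{s_j}\exp\big(O(s_j\Sigma^2\zeta^2)\big).\label{eq:near}
\end{gather}
\end{lemma}
\begin{proof}
We have $g_1=\zeta$. If \eqref{eq:g} holds for some $j<k$, then $0\le b_jg_j\le2\Sigma\zeta\le1/8$. By \eqref{eq:P}, $P_{j+1}>0$ and $1+g_{j+1}=(1+\zeta)/(1-b_jg_j)$. Hence
\[
g_{j+1}'=\frac1{1-b_jg_j}+\frac{(1+\zeta)b_jg_j'}{(1-b_jg_j)^2}\ge1+b_j\sigma_j=\sigma_{j+1}.
\]
Since $(1+x)/(1-2x)^2\le1+8x$ for $0\le x\le1/16$, we also have
\[
g_{j+1}'\le(1+8\Sigma\zeta)\big[\sigma_{j+1}(1+16\Sigma^2\zeta)-16\Sigma^2\zeta\big].
\]
The bracket is at most $2\Sigma$, and \eqref{eq:g} follows for $j+1$.

By \eqref{eq:g}, $\log(1+g_j)$ is at least $\frac12\sigma_j\log(1/t)$, and equals $\sigma_j\log(1/t)+O(\sigma_j\Sigma^2\zeta^2)$. Summing over $j$ gives \eqref{eq:near}.
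\end{proof}

Away from $t=1$ we use the energy $W_j=P_j^2+(P_j-P_{j-1})^2/\zeta$. It satisfies $W_0=1$, and substitution of \eqref{eq:P} gives
\begin{equation}\label{eq:W}
W_{j+1}=t\big[P_j^2+b_j^2(P_j-P_{j-1})^2/\zeta\big]\le t\max(1,b_j)^2\,W_j .
\end{equation}
In the range of lemma \ref{lem:poly}, $W_j=P_j^2(1+g_j^2/\zeta)\le2P_j^2$.

Next we compare vectors. The functions $\err$ and $\res$ are Lipschitz on the unit sphere, and $\res^2\le\err$. If $\nu_z$ is the spectral measure of a unit vector $z$, then
\[
\err(z)=\int(1-t)\,d\nu_z,\qquad \res(z)^2=\tfrac12\iint(t-t')^2\,d\nu_z\,d\nu_z .
\]
Let $z'$ be the normalization of $\phi(A)z$, where $\phi=1+O(\delta)$ on an interval supporting $\nu_z$ and $\delta$ is small. These formulas give
\begin{equation}\label{eq:cmp1}
\begin{gathered}
\nr{z'-z}=O(\delta),\qquad \err(z')=\err(z)(1+O(\delta)),\\
\res(z')=\res(z)(1+O(\delta)).
\end{gathered}
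\end{equation}
Moreover $1-(z,z')^2=\frac12\iint(\phi(t)-\phi(t'))^2d\nu_zd\nu_z\big/\int\phi^2d\nu_z$. So if also $\phi'=-\sigma(1+O(\delta))$ on the interval, with $\sigma>0$, then
\begin{equation}\label{eq:cmp2}
\nr{z'-z}=\sigma\res(z)(1+O(\delta)).
\end{equation}

The following weak condition confines $X(s)$ to a narrow spectral window:
\begin{equation}\label{H1}
\nr{A^su}\,\rho(s)\ge\exp(-s^{\alpha/2}).\tag{H1}
\end{equation}
Write $\mu=s^{\alpha-1}$, and let $\Pi$ be the spectral projection of $A$ for $[1-\mu,1]$.

\begin{lemma}\label{lem:window}
Let $s$ be large and satisfy \eqref{H1}. Then $\rho(s)\le\mu$ and $E(s)\le2\mu$. For $|s'-s|\le\sqrt s$,
\[
\rho(s')=\rho(s)\big(1+O(\mu(1+|s'-s|))\big).
\]
\end{lemma}
\begin{proof}
Each factor in \eqref{H1} is at most one, hence at least $\exp(-s^{\alpha/2})$. We have $\nr{(I-\Pi)A^{s'}u}\le\exp(-s^\alpha/2)$, while $t^{s'-s}=1+O(\mu|s'-s|)$ on the window. Thus $X(s')$ differs from the normalization of $\Pi A^{s'}u$ by at most $\exp(-s^\alpha/5)\le\mu\rho(s)^2$. Unit vectors in the range of $\Pi$ have $\res\le\mu/2$ and $\err\le\mu$. The claims now follow from \eqref{eq:cmp1}.
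\end{proof}

\subsection{The terminal speed}
\begin{theorem}\label{thm:main}
There are constants $m_0$ and $C$, depending only on $\alpha$, with the following property. Run alg.~\ref{alg:aug} with any $\eta>1$ from $u_0=A^\ell u+u'$. Let $k_0\ge2$ be such that $\beta_k\le1/10$ for $k<k_0$; the choice $k_0=2$ is always allowed. Suppose $m:=\ell+k_0\ge m_0$, $m\le S\le\infty$ and $\nr{u'}\le\exp(-S^{2\alpha})$. Suppose that every real $s\in[m,S]$ satisfies \eqref{H1} and
\begin{equation}\label{H2}
V(s)\le s^{1/2-2\alpha}.\tag{H2}
\end{equation}
Then $m\le s_{k_0}\le2m$, and the following hold for $k\ge k_0$ as long as $s_k\le S$.
\begin{enumerate}
\item[(i)] The iterates follow the power method: for $s_k\le s\le s_{k+1}$,
\[
\nr{x_k-X(s_k)}+\Big|\frac{1-\lambda_{k-1}}{E(s_k)}-1\Big|+\Big|\frac{\nr{d_k}}{\rho(s)}-1\Big|\le s_k^{-\alpha}.
\]
\item[(ii)] The speed satisfies $1\le\sigma_{k+1}\le(1+2s_k^{-\alpha})V(s_k)+C$.
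\item[(iii)] If $k\ge k_0+\sqrt m$, then also $\sigma_{k+1}\ge(1-s_k^{-\alpha})V(s_k)-C$.
\end{enumerate}
\end{theorem}

For fixed $\eta$, condition \eqref{H2} says that $\rho(s)$ is at least a constant times $s^{-5/4+5\alpha}$. Both \eqref{H1} and \eqref{H2} are conditions on the power iterates, not on those of alg.~\ref{alg:aug}.

\begin{proof}
Let $\Sigma(s)=2s^{1/2-2\alpha}$. We show by induction on $k\ge k_0$ that
\begin{equation}\label{eq:ind}
\begin{aligned}
&\xi_j>0,\quad \sigma_j\le\Sigma(s_j),\quad \sigma_j\le\sigma_{j-1}+2&&(1\le j\le k),\\
&\max(b_j,\beta_j)\le1+\sigma_js_j^{3\alpha/2-1}&&(1\le j<k).
\end{aligned}
\end{equation}
For $j<k_0$ we have $h_{j+1}\le\nr{y_j}\le6/5$. If $0<\xi_{j-1}\le2\xi_j$, then $h_{j+1}\xi_{j+1}\ge\frac9{10}\xi_j$, so $\xi_j\le2\xi_{j+1}$ and $b_j\le1/2$. Hence $1\le\sigma_j\le2$ for $1\le j\le k_0$. This proves \eqref{eq:ind} for $k=k_0$, and the bounds on $s_{k_0}$.

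Now assume \eqref{eq:ind}, with $s=s_k\le S$. Write $\Sigma=\Sigma(s)$, $\rho=\rho(s)$ and $\delta=s^{-2\alpha}$. Then
\[
\mu\Sigma^2=4s^{-3\alpha},\qquad s\Sigma^2\mu^2=4\delta .
\]
Also $s_j\ge s-3\Sigma\ge s/2$ for $k-3\le j\le k$. By \eqref{eq:ind}, the numbers $b_j$ and $\beta_j$ are at most $1+1/\Sigma$ for $j=k-2,k-1$.

\emph{Step 1: the spectrum outside the window is negligible.}
By \eqref{eq:ind} and comparison with an integral,
\[
\Lambda:=\prod_{1\le j<k}\max(1,b_j)\le\exp\Big(\int_0^sx^{3\alpha/2-1}dx\Big)\le\exp(s^{3\alpha/2}/\alpha).
\]
By \eqref{eq:W}, $|P_j|\le\Lambda$ on $[0,1]$ for $j\le k$. Therefore $\nr{P_j(A)u'}\le\exp(-s^\alpha)$. We claim also that
\begin{equation}\label{eq:tail}
|t^\ell P_j(t)|\le\exp(-s^\alpha/4)\qquad(0\le t\le1-\mu,\ \ k-3\le j\le k).
\end{equation}
By continuity we may take $t>0$. If $j\le0$ or $16\Sigma(s_j)^2\zeta\le1$, then $t^\ell P_j(t)\le t^{s_j/2}$, which proves the claim.

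Otherwise let $i\in[1,j]$ be the first index with $16\Sigma(s_i)^2\zeta>1$. Then $t^{2\ell}W_{i-1}\le2t^{s_{i-1}}$, by lemma \ref{lem:poly} if $i>1$ and trivially if $i=1$. So \eqref{eq:W} gives
\[
t^{2\ell}P_j(t)^2\le2\Lambda^2t^n,\qquad n=s_{i-1}+j-i+1\ge1 .
\]
The bound on the speeds in \eqref{eq:ind} shows that the square root of the effective time grows by at most $2$ per step. Hence $s_i\le8n$ and $\sqrt{s_j}\le3n$. The choice of $i$ gives $1-t\ge s_i^{4\alpha-1}/65$, so
\[
n(1-t)\ge n^{4\alpha}/520\ge s^{2\alpha}/1000 .
\]
This outweighs $\Lambda^2$ and proves \eqref{eq:tail}.

\emph{Step 2: comparison with the power iterate.}
On the window, lemma \ref{lem:poly} applies. It gives $t^\ell P_j(t)=t^s(1+O(\delta))$ for $k-3\le j\le k$, and the same is true of $t^\ell P_j(t)/t$.

Write $\hat y_j=y_j/\nr{y_j}$. Consider the vectors $x_{k-3},\dots,x_k$, $\hat y_{k-2}$ and $\hat y_{k-1}$, expressed as normalized polynomials in $A$ applied to $u_0$. By step 1 and \eqref{H1}, replacing $u_0$ by $\Pi A^\ell u$ changes each of them by $O(\exp(-s^\alpha/5))=O(\mu\rho^2)$. It changes their norms before normalization by the same relative amount. Since $E(s)\ge\rho^2$, these errors are absorbed in all the estimates below.

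From \eqref{eq:cmp1} we obtain, for $j=k-2,k-1$,
\begin{equation}\label{eq:shadow}
\begin{gathered}
\nr{x_k-X(s)}=O(\delta),\qquad \err(\hat y_j)=E(s)(1+O(\delta)),\\
\res(\hat y_j)=\rho(1+O(\delta)).
\end{gathered}
\end{equation}
Consecutive vectors are related by the multiplier $\phi=P_{j-1}/P_j=1+g_j$. By \eqref{eq:g}, $\phi=1+O(\mu\sigma_j)$ and $d\phi/dt=-\sigma_j(1+O(\delta))$ on the window. Thus \eqref{eq:cmp1} and \eqref{eq:cmp2} give, for $k-2\le j\le k$,
\begin{equation}\label{eq:consec}
\begin{gathered}
\nr{w_j}=\sigma_j\rho(1+O(\delta)),\qquad \xi_j/\xi_{j-1}=1+O(\mu\sigma_j),\\
\res(\hat y_{k-1})/\res(\hat y_{k-2})=1+O(\mu\sigma_k).
\end{gathered}
\end{equation}
(The first two are trivial for $j=0$.)

For $j=k-1,k$, it follows from \eqref{eq:Q} that $Q_j=O(\Sigma^2\rho^2)=O(\mu)$. Since $\nr{d_j}=\nr{y_{j-1}}\res(\hat y_{j-1})$, we get
\begin{equation}\label{eq:d}
\nr{d_j}=\rho(1+O(\delta)),\qquad \nr{d_k}/\nr{d_{k-1}}=1+O(\mu\sigma_k).
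\end{equation}

\emph{Step 3: the recursion for the speed.}
Let $j\in\{k-1,k\}$. Write $A\hat y_{j-1}=\lambda_{j-1}\hat y_{j-1}+z^\perp$, where $z^\perp$ is orthogonal to $\hat y_{j-1}$. Here $\nr{z^\perp}=O(\rho)$ and $\lambda_{j-1}=1-O(\mu)$. Expanding shows that both $\nr{A\hat y_{j-1}}$ and $(Ax_j,x_j)$ equal $\lambda_{j-1}+O(\rho^2)$. Hence
\begin{equation}\label{eq:p}
p_j=\lambda_{j-1}(1-\nr{y_{j-1}})+O(\rho^2)=-Q_j+O(\rho^2).
\end{equation}
By \eqref{eq:b} and \eqref{eq:consec}, $\beta_{j-1}=b_{j-1}(1+O(\delta))$. Inserting $b_{j-1}\sigma_{j-1}=\sigma_j-1$ into \eqref{eq:Q}, we find
\begin{equation}\label{eq:pi}
\pi_j/\rho=\tfrac12(\sigma_j-1)(\sigma_j-1+\sigma_{j-1})(1+O(\delta))+O(1).
\end{equation}
In particular $\pi_j=O(\mu\Sigma\sigma_j)$ and $\chi_j=1+O(\delta)$.

We need a finer upper bound for $\chi_k/\chi_{k-1}$. Radial projection onto the unit ball is nonexpansive, and $\nr{x_{k-1}-\hat y_{k-2}}=O(\rho)$. Therefore
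\[
\nr{w_{k-1}}\le\beta_{k-2}\nr{w_{k-2}}+O(\rho).
\]
The bounds on $\beta_{k-1}$ and $\beta_{k-2}$ give
\[
\sqrt{Q_k}\le(1+1/\Sigma)\nr{w_{k-1}},\qquad \beta_{k-2}\nr{w_{k-2}}\le(1+1/\Sigma)\sqrt{Q_{k-1}} .
\]
Hence $\sqrt{Q_k}\le\sqrt{Q_{k-1}}+O(\rho)$, and $Q_k\le Q_{k-1}+O(\Sigma\rho^2)$. By \eqref{eq:d} and \eqref{eq:p}, $\pi_k\le\pi_{k-1}+O(\mu\Sigma)$. Consequently
\[
\chi_k^2-\chi_{k-1}^2\le2\pi_k(\pi_k-\pi_{k-1})_+=O(\mu^2\Sigma^2\sigma_k)=O(\mu\sigma_k).
\]

Now \eqref{eq:beta} gives $\beta_k\le1+O(\mu\sigma_k)$. By \eqref{eq:b} and \eqref{eq:consec}, $\xi_{k+1}>0$ and
\[
b_k=\frac{\chi_k}{\chi_{k-1}}\,\omega_{k-1}\big(1+O(\mu\sigma_k)\big)\le1+O(\mu\sigma_k).
\]
In particular $\sigma_{k+1}\le\sigma_k+2$. This proves all of \eqref{eq:ind} for $k+1$, except the bound $\sigma_{k+1}\le\Sigma(s_{k+1})$. Part (i) follows from \eqref{eq:shadow}, \eqref{eq:d} and lemma \ref{lem:window}.

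Put $v_k=\sigma_k/\chi_{k-1}$, $V_k=V(s_k)$ and $a_k^2=\pi_{k-1}/(\chi_{k-1}\rho)$, with $a_k\ge0$. Then \eqref{eq:sigma} becomes
\begin{equation}\label{eq:rec}
v_{k+1}=1+\omega_{k-1}v_k+O(\delta),\qquad \omega_{k-1}=\big(1+2a_k^4/V_k^5\big)^{-1/2},
\end{equation}
and \eqref{eq:pi} gives
\begin{equation}\label{eq:a}
\begin{aligned}
a_k&\ge(1-O(\delta))\min(\sigma_{k-1},\sigma_{k-2})-O(1),\\
a_k&\le(1+O(\delta))\max(\sigma_{k-1},\sigma_{k-2})+O(1).
\end{aligned}
\end{equation}

\emph{Step 4: the upper bound.}
Let $\vartheta_k=s_k^{-\alpha}$, so that $\delta=\vartheta_k^2$. By lemma \ref{lem:window} and \eqref{H2}, the quantities $V_k$ and $(1\pm\vartheta_k)V_k$ change by $O(\delta)$ from $k$ to $k+1$. We will use
\begin{equation}\label{eq:el}
\frac y{1+2y}\le1-(1+2y)^{-1/2}\le y\qquad(y\ge0).
\end{equation}

Set $G_k=v_k-(1+\vartheta_k)V_k$, and suppose $G_k\ge C_1$, for a large constant $C_1\ge4$. Since $\sigma_{k-1},\sigma_{k-2}\ge\sigma_k-4$, \eqref{eq:a} gives $a_k\ge V_k$. Then
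\[
(1-\omega_{k-1})v_k\ge\frac{v_k}{V_k+2}\ge1+\vartheta_k ,
\]
so $G_{k+1}\le G_k$ by \eqref{eq:rec}. In all cases $G_{k+1}\le G_k+2$.

The same statements hold at all earlier indices from $k_0$ on, and $G_{k_0}\le2$. We conclude that $G_{k+1}\le C_1+2$. This proves (ii). With \eqref{H2} it gives $\sigma_{k+1}\le\Sigma(s_k)$, which completes the induction.

\emph{Step 5: the lower bound.}
If $V_k\ge1/2$, then (ii) and \eqref{eq:a} show that $v_k$ and $a_k$ are $O(V_k)$. By \eqref{eq:rec} and \eqref{eq:el},
\begin{equation}\label{eq:dec}
v_{k+1}\ge v_k-O(1).
\end{equation}
Set $H_k=(1-\vartheta_k)V_k-v_k$, and suppose $H_k\ge C_2$, for a large constant $C_2$. Apply \eqref{eq:dec} at the two preceding indices, recalling that $\sigma_j\le2$ for $j\le k_0$. With \eqref{eq:a} this gives $a_k\le(1+O(\delta))v_k+O(1)\le V_k$. Then
\[
(1-\omega_{k-1})v_k\le v_k/V_k\le1-\vartheta_k ,
\]
so $H_{k+1}\le H_k-\vartheta_k/2$. If instead $H_k<C_2$, then $H_{k+1}\le C_2+O(1)$. This follows from \eqref{eq:dec} when $V_k\ge1/2$, and is trivial otherwise.

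Initially $H_{k_0}\le(2m)^{1/2-2\alpha}$. During the next $\sqrt m$ steps we have $s_k\le3m$, and so $\vartheta_k\ge(3m)^{-\alpha}$. Thus $H_k$ falls below $C_2$ within these steps, and is bounded above by a constant afterwards. Since $\sigma_{k+1}\ge v_{k+1}$, this proves (iii).
\end{proof}

The theorem lets us count iterations by an integral. For $k\ge k_0+\sqrt m$ with $s_k\le S$, it gives
\begin{equation}\label{eq:count}
\int_{s_k}^{s_{k+1}}\big(\kappa\rho(s)^2\big)^{1/5}ds=1+O\big(s_k^{-\alpha}+V(s_k)^{-1}\big).
\end{equation}
For $k_0\le k<k_0+\sqrt m$ the same relation holds with $\le$.

\section{Clustered eigenvalues}\label{sec:cluster}
Fix a singular positive semi-definite matrix $B$. Fix a unit vector $f$ that is not an eigenvector of $B$ and has a nonzero component in $\ker B$. Let $R(\tau)$ be the residual norm, with respect to $B$, of the normalization of $e^{-\tau B}f$. This function is continuous and positive, and decays exponentially.

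Consider
\[
A=(I-\eps B)\oplus A',\qquad u_0=A^{n_0}(f\oplus f').
\]
The block $A'\ge0$ may have any dimension. We assume that $\nr{A'}$ is bounded away from one and that $\nr{f'}$ is bounded. Fix $0<\gamma<1/2$, and take $n_0=\lceil\eps^{-\gamma}\rceil$ preliminary power steps. If $f'=0$, we may also take $n_0=0$.

\begin{corollary}\label{cor:cluster}
Let $\tol=\theta\eps$. Suppose that, as $\eps\to0$,
\[
\theta\to0,\qquad \kappa\eps^2\to0,\qquad \kappa\theta^2\ge\eps^{1/2-\gamma}.
\]
Then
\[
N\sim\kappa^{1/5}\eps^{-3/5}\int_0^\infty R(\tau)^{2/5}\,d\tau .
\]
\end{corollary}
\begin{proof}
Take $\alpha=\gamma/20$, $k_0=2$ and $\ell=1/\eps$. Let $u$ be the normalization of $(I-\eps B)^{n_0-\ell}f\oplus0$. The normalizing factor tends to $\nr{e^Bf}$. After rescaling $u_0$ by it, we have $u_0=A^\ell u+u'$, with $\nr{u'}\le\exp(-C^{-1}\eps^{-\gamma})$ for some constant $C$. Uniformly for $\ell\le s=O(\eps^{-1}\log(1/\eps))$,
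\[
\rho(s)\sim\eps R(\eps(s-\ell)).
\]
Let $S$ be the first $s\ge m$ with $\rho(s)=\tol/2$. The assumptions give $\theta\ge\eps^{5/4}$, so $S=O(\eps^{-1}\log(1/\eps))$. Since $\nr{A^su}$ is bounded below, \eqref{H1} holds on $[m,S]$. The bound on $u'$ holds as well. Finally, $V=O(\eps^{-1/2+4\alpha})$ on $[m,S]$, which gives \eqref{H2}.

By theorem \ref{thm:main}(i), $s_N\le S$. Since $\theta\to0$, also $\eps s_N\to\infty$. Moreover $V\to\infty$ uniformly on $[m,S]$, because $\kappa\eps^2\to0$. Summing \eqref{eq:count} gives the stated asymptotic up to an error $O(\eps^{-1/2})$. This error is of lower order, since $\kappa\ge\eps^{1/2-\gamma}$.
\end{proof}

The count does not depend on $\theta$ to leading order, because the iteration speeds up as the residual falls. For large $\eta$ it is proportional to $\eta^{2/5}$. In the other direction, the choice $\kappa=\eps^{1/2-2\gamma}$, $\theta=\eps^{\gamma/2}$ gives $N\asymp\eps^{-1/2-2\gamma/5}$. So the square-root count is approached as $\eta\downarrow1$, at the price of a narrower range of tolerances.

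For two eigencomponents we can follow the iteration beyond the range of \eqref{H2}, into a superlinear phase like that of \cite{NP}.

\begin{theorem}\label{thm:pair}
Fix $\eta>1$ and $c>0$. Let $u_0=\varphi+c\psi$, where $\varphi,\psi$ are orthonormal eigenvectors of $A$ with eigenvalues $1$ and $r=1-\eps$. Let $\tol=\theta\eps$, where $\theta\to0$ and $\eps\log(1/\theta)\to0$ as $\eps\to0$. Then
\[
N\sim\kappa^{1/5}\eps^{-3/5}\int_0^{\arctan c}\frac{dx}{(\sin x\cos x)^{3/5}}+\sqrt{\frac{2\log(1/\theta)}\eps}\,.
\]
\end{theorem}
\begin{proof}
Take $B=\diag(0,1)$ and $\gamma=1/20$ in corollary \ref{cor:cluster}. The substitution $\tan x=ce^{-\tau}$ gives $R=\sin x\cos x$, and identifies the two integrals. This proves the theorem for $\theta\ge\eps^{1/5}$.

For smaller $\theta$, let $k_1$ be the stopping index for $\tol=\eps^{6/5}$. It is asymptotic to the first term in the statement. Write $x_k=\xi_k(\varphi+c_k\psi)$, and define $z_k$ by $c_k/c_{k-1}=1-\eps z_k$. By theorem \ref{thm:main} and lemma \ref{lem:poly},
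\[
c_{k_1}\sim\eps^{1/5},\qquad z_j\sim\sigma_j\sim V(s_{k_1})\asymp\eps^{-0.48}\quad(k_1-2\le j\le k_1).
\]
Call $k\ge k_1$ \emph{regular} if $\xi_j>0$ for $j\le k$, $\beta_{k-2},\beta_{k-1}\le2$, and
\[
0<c_k\le2\eps^{1/5},\qquad \eps c_kz_k^2\le\eps^{0.05},\qquad 1\le z_j\le\min\Big(4z_k,\frac1{2\eps}\Big)
\]
for $k-2\le j\le k$. The index $k_1$ is regular.

Let $k$ be regular and $j\in\{k-1,k\}$. Then $\nr{w_{j-1}}=O(\eps z_kc_k)$, and
\[
\nr{d_j}=\nr{y_{j-1}}\frac{\eps c_j/r}{1+c_j^2/r^2}\sim\eps c_j .
\]
The first equality in \eqref{eq:p} holds with error $O(\nr{d_j}^2)$, so $\pi_j=O(\eps c_kz_k^2)=o(1)$. Both $\xi_k/\xi_{k-1}$ and $\nr{d_k}c_{k-1}/(\nr{d_{k-1}}c_k)$ equal $1+O(\eps z_kc_k^2)$. Hence $\beta_k\le2$ and $\xi_{k+1}>0$.

The recurrence \eqref{eq:P} at $t=r$ reads $z_{k+1}=1+rb_k(c_{k-1}/c_k)z_k$. Now put $v_k=z_k/\chi_{k-1}\sim z_k$. Using \eqref{eq:beta} and \eqref{eq:b}, we obtain
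\begin{equation}\label{eq:pair}
\begin{gathered}
v_{k+1}=1+o(1)+(1-\eps)\omega_{k-1}v_k,\\
0\le1-\omega_{k-1}=O(\eps^2c_k^2z_k^4)=o(1),
\end{gathered}
\end{equation}
uniformly over regular $k$. In particular $(1-o(1))v_k\le v_{k+1}\le v_k+2$. Also $v_{k+1}>v_k$ whenever $v_k\le2\eps^{-0.47}$, since then $\eps^2c_k^2z_k^5=O(\eps^{0.05})$.

Let $k_2=k_1+\lceil\eps^{-0.55}\rceil$. By induction, every $k\in[k_1,k_2]$ is regular and satisfies $\eps^{-0.47}\le v_k\le3\eps^{-0.55}$. Indeed, $c_k$ decreases, and $\eps c_kz_k^2=O(\eps^{0.1})$ in this range. Summing $-\log(1-\eps z_k)$ gives
\[
\tfrac12\eps^{-0.02}\le\log(1/c_{k_2})=O(\eps^{-0.1}).
\]
From here on $c_k$ is smaller than every power of $\eps$. So for any number $n=o(1/\eps)$ of further steps, regularity persists, and \eqref{eq:pair} reduces to $v_{k+1}=v_k+1+o(1)$. Therefore
\[
\log(1/c_{k_2+n})=(1+o(1))\,\eps n^2/2+O(\eps^{0.45}n+\eps^{-0.1}).
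\]
Since $\nr{d_k}\sim\eps c_k$ and $\sqrt{\log(1/\theta)/\eps}=o(1/\eps)$, it follows that
\[
N=k_1+(1+o(1))\sqrt{2\log(1/\theta)/\eps}+O(\eps^{-0.55}).
\]
The last term is $o(k_1)$.
\end{proof}

The second term competes with the first only when $\log(1/\theta)$ is of order $\eps^{-1/5}$ or more. For small gaps, then, the phase governed by $p_k$ is nearly the whole run.

\section{Problems without a separated cluster}\label{sec:edge}
\subsection{A continuous spectral edge}
Suppose that the spectral measure $\nu$ of $u$ satisfies
\begin{equation}\label{eq:edge}
\nu([1-x,1])\sim c_0x^q\qquad(x\downarrow0)
\end{equation}
for some $c_0,q>0$. For example, a point mass under the lazy random walk on $\mathbb Z^d$ has $q=d/2$.

\begin{corollary}\label{cor:edge}
Assume \eqref{eq:edge}. Suppose either that $u_0=A^\ell u$ with $\ell\ge\ell_0(\nu,\eta)$, or that $u_0=u$ and $\eta\ge\eta_0(\nu)$, for suitable $\ell_0$ and $\eta_0$. Then, as $k\to\infty$,
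\[
1-\lambda_k\sim\sqrt q\,\nr{d_k}\sim\frac{q^{4/3}(\eta^2-1)^{1/3}}4\Big(\frac5{3k}\Big)^{5/3}.
\]
\end{corollary}
\begin{proof}
Integration by parts in \eqref{eq:edge} gives
\[
\int t^{2s}(1-t)^jd\nu\sim c_0\,q\,\Gamma(q+j)(2s)^{-q-j}\qquad(j=0,1,2).
\]
Hence $E(s)\sim q/(2s)$, $\rho(s)\sim\sqrt q/(2s)$ and $V(s)\sim(\kappa q/4)^{-1/5}s^{2/5}$. With $\alpha=1/40$, conditions \eqref{H1} and \eqref{H2} hold for all $s\ge m$ once $m$ is large. The same $m$ works for all $\kappa\ge1$. In the first case we apply theorem \ref{thm:main} with $k_0=2$ and $S=\infty$.

In the second case we take $\ell=0$ and $k_0=m$, and must check that $\beta_k\le1/10$ for $k<m$. Let $M_j=\int t^jd\nu$. For the power method,
\[
p_k=M_{2k+1}/M_{2k}-(M_{2k}/M_{2k-2})^{1/2}>0,
\]
because the ratios $M_{j+1}/M_j$ increase strictly. By induction on $k$, each $\beta_k$ is therefore a continuous function of $1/\eta$ and finitely many moments near $1/\eta=0$, and it vanishes at $1/\eta=0$. This supplies $\eta_0$.

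In both cases \eqref{eq:count} gives $k\sim\frac53(\kappa q/4)^{1/5}s_k^{3/5}$. Now apply theorem \ref{thm:main}(i).
\end{proof}

\subsection{Equally spaced eigenvalues}
The next example uses no preliminary power steps. Its matrix is left unscaled.

\begin{corollary}\label{cor:diag}
There is an absolute constant $\eta_0$ such that the following holds for each fixed $\eta\ge\eta_0$. Let $A=\diag(1,\dots,n)$ and $u_0=(1,\dots,1)^T$. If $n^{-1/5}\le\tol\to0$ as $n\to\infty$, then
\[
N\sim\frac{\Gamma(1/5)\Gamma(3/5)}{2\,\Gamma(4/5)}\,\kappa^{1/5}n^{3/5}.
\]
\end{corollary}
\begin{proof}
Divide $A$ and $\tol$ by $n$, and take $u=u_0/\sqrt n$. Then $n\rho(s)$ is the standard deviation of $j\ge0$ under the weights $(1-j/n)_+^{2s}$. For $s\ge1$ and $x\ge0$,
\[
0\le e^{-2sx}-(1-x)_+^{2s}\le2sx^2e^{-2sx}.
\]
So the sums defining the moments of order $0,1,2$ agree with those for the geometric weights $e^{-2sj/n}$, up to a relative error $O(1/s+s/n^2)$. A geometric variance is at least half the second moment. Thus, for large $s\le n\log n$,
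\[
\rho(s)=\frac{1+O(1/s+s/n^2)}{2n\sinh(s/n)} .
\]
Fix a large integer $m$, and let $S$ be the first $s\ge m$ at which $\rho$ equals half the scaled tolerance. On $[m,S]$ we have $\rho(s)\ge s^{-6/5}/4$ and $\nr{A^su}^2\ge1/(2s+1)$. So \eqref{H1} and \eqref{H2} hold with $\alpha=1/200$, for all $\kappa\ge1$.

The moments of $u$ converge to those of Lebesgue measure on $[0,1]$. The continuity argument above therefore gives one $\eta_0$ that allows $k_0=m$ for all large $n$. It also keeps $\nr{d_k}$ bounded below for $k\le m$. As in corollary \ref{cor:cluster}, $s_N\le S$ and $s_N/n\to\infty$. By \eqref{eq:count},
\[
N\sim\kappa^{1/5}n^{3/5}\int_0^\infty(2\sinh x)^{-2/5}dx .
\]
The substitution $y=e^{-2x}$ turns this into a beta integral.
\end{proof}

\subsection{Arbitrary spectra}
If $\eta$ is chosen from the tolerance, no assumption on the distribution of the eigenvalues is needed.

\begin{corollary}\label{cor:all}
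For every $\gamma>0$ there is a constant $C$ with the following property. Let $A$ be a positive semi-definite matrix with $\nr A=1$. Let $u$ be a unit vector whose projection on the dominant eigenspace has norm $\delta_0>0$, and let $0<\tol<1$. Take
\[
\kappa=\tol^{-1/3},\qquad \ell=\big\lceil C\big(\tol^{-2/3-\gamma}+\log^C(1/\delta_0)\big)\big\rceil,\qquad u_0=A^\ell u .
\]
Then $N\le C\ell$.
\end{corollary}
\begin{proof}
Choose $\alpha\le1/20$ so small that
\[
\Big(\frac23+\gamma\Big)\Big(\frac12-2\alpha\Big)\ge\frac13,\qquad \frac1{15}+\frac{3+2\alpha}{5(1-\alpha)}\le\frac23+\gamma .
\]
Take $k_0=2$. For large $C$, conditions \eqref{H1} and \eqref{H2} hold at every $s\ge m-1$ with $\rho(s)\ge\tol/2$. Indeed $\nr{A^su}\ge\delta_0$, and $V(s)\le2\,\tol^{-1/3}$ at such $s$.

We may assume $\nr{d_2}=\rho(m-1)\ge\tol$. Then $\rho(m)>\tol/2$ by lemma \ref{lem:window}. Let $S$ be the first $s\ge m$ with $\rho(s)=\tol/2$, so that $s_N\le S$ by theorem \ref{thm:main}(i). On $[m,S]$, lemma \ref{lem:window} gives $\rho(s)\le s^{\alpha-1}$. Hence $S\le(2/\tol)^{1/(1-\alpha)}$ and $V\ge m^{1/5}$. By \eqref{eq:count},
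\[
N\le3+\sqrt m+2\kappa^{1/5}\int_0^Ss^{2(\alpha-1)/5}ds=O\big(\sqrt m+\tol^{-2/3-\gamma}\big).\qedhere
\]
\end{proof}

By contrast, the power method needs on the order of $1/\tol$ steps for $A=\diag(1,1-4\,\tol)$ and $u=(1,1)^T/\sqrt2$.

\section{Conclusion}\label{sec:conc}
The scalar $p_k$ in the augmented method acts as a drag that sets the speed of the iteration. Under the hypotheses of theorem \ref{thm:main}, the method traces the power iterates at about $(\kappa\rho^2)^{-1/5}$ power steps per step. This gives the exponent $3/5$ for clusters and $5/3$ at spectral edges, with exact constants and explicit dependence on $\eta$.

The results are asymptotic, and the threshold $m_0$ produced by the proof is far from practical. They do not describe the iteration after \eqref{H2} fails, except for two eigencomponents. In particular, it remains open whether, for fixed $\eta$ and fixed initial overlap, the eigenvalue error is $O(k^{-5/3+\gamma})$ uniformly over all positive semi-definite matrices of norm one.

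\end{document}
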